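# The Worst Case of Bipartite Matching via Iterated Edge Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the bipartite matching algorithm of Behnezhad, Derakhshan, Esfandiari, Tan and Yami (SPAA 2017). In each round it samples $\alpha n$ of the edges left uncovered by a minimum vertex cover of its current sample. For $\alpha=\sqrt n$, it is known to reach a $1-\varepsilon$ approximation in $O(1/\varepsilon)$ rounds with $O(n^{1.5}/\varepsilon)$ stored edges. We prove that its expected number of rounds, in the worst case over graphs and choices of covers, is

$$\Theta\left(\frac1\varepsilon+\min\left\{\frac{n}{\alpha^2\varepsilon},\ \sqrt{\frac{n}{\alpha\varepsilon}}\right\}\right)$$

whenever $c^{-1}\ln n\le\alpha\le cn$ and $1/n\le\varepsilon\le c$, for a small absolute constant $c$. In this range, tuning $\alpha$ lowers the worst-case storage to $\Theta(n^{1.5}/\sqrt\varepsilon)$ and no further.

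For fixed $\varepsilon\le c$, the standard Kőnig cover already attains the round bound. Moreover, no $\alpha\ge1$ and no way of choosing the covers improves on $n^{1.5}$ worst-case storage by more than a polylogarithmic factor.

## 1 INTRODUCTION

When a graph does not fit in memory, a natural way to find a large matching is to solve the problem on a sample of the edges and let the solution decide what to sample next. Lattanzi et al. [9] used this approach to compute maximal matchings in MapReduce.

Behnezhad et al. [3] gave a particularly simple algorithm of this kind for bipartite graphs. It keeps every edge it has drawn and computes a minimum vertex cover of these edges. It then draws $\alpha n$ more edges uniformly from those the cover misses. They analyzed $\alpha=\sqrt n$, obtaining $O(1/\varepsilon)$ rounds and $O(n^{1.5}/\varepsilon)$ space. Their experiments use $\alpha\le20$ and find exact maximum matchings within eight rounds, which suggests that much stronger guarantees might hold.

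Stronger guarantees are known for algorithms that reweight edges. Ahn and Guha [1] achieved $O(p/\varepsilon)$ rounds with roughly $n^{1+1/p}$ space. Assadi [2] showed that doubling the weights of uncovered edges gives $O(\log n/\varepsilon)$ rounds with $O(n/\varepsilon)$ samples each.

On the negative side, Khalil and Konrad [7] proved that deterministic algorithms need $\Omega(1/\varepsilon)$ queries to an adversarial oracle returning maximal matchings of induced subgraphs. Konrad et al. [8] showed that the Assadi–Liu–Tarjan auction algorithm can take $\Omega(1/\varepsilon^2)$ iterations under unfavorable tie-breaking. Neither result applies to the algorithm of [3]. We know of no earlier lower bound for it, and no analysis for $\alpha<\sqrt n$.

In this paper we determine its worst case. Let

$$Q=\min\left\{\frac{n}{\alpha^2\varepsilon},\ \sqrt{\frac{n}{\alpha\varepsilon}}\right\}.$$

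For every $\alpha\ge1$, the algorithm takes $O(1/\varepsilon+Q)$ rounds and stores $O(\min\{n^2,\alpha n(1+Q)\})$ edges in expectation (Theorem 4.4). For $c^{-1}\ln n\le\alpha\le cn$ and $1/n\le\varepsilon\le c$, some choice of covers attains both bounds (Theorem 5.7). If $\varepsilon$ is also fixed, the textbook Kőnig cover attains them, which gives the three regimes of Table 1.

| Sample parameter | Rounds | Stored edges |
|---|---|---|
| $c^{-1}\ln n\le\alpha\le n^{1/3}$ | $\Theta(\sqrt{n/\alpha})$ | $\Theta(n^{1.5}\sqrt\alpha)$ |
| $n^{1/3}\le\alpha\le n^{1/2}$ | $\Theta(n/\alpha^2)$ | $\Theta(n^2/\alpha)$ |
| $n^{1/2}\le\alpha\le cn$ | $\Theta(1)$ | $\Theta(\alpha n)$ |

*Table 1: Worst-case expected cost with Kőnig covers, for fixed $\varepsilon\le c$.*

The main obstacles persist even if the covers are chosen with full knowledge of the graph. In the same range, every choice needs $\Omega(1/\varepsilon)$ rounds, and hence $\Omega(n)$ rounds for an exact solution. For fixed $\varepsilon\le c$, every choice stores $\tilde\Omega(n^{1.5})$ edges in the worst case, for all $\alpha\ge1$. If $\alpha$ is also polylogarithmic, every choice takes $\tilde\Theta(\sqrt n)$ rounds (Corollary 5.8), against $O(\log n)$ for the reweighted algorithm of [2].

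These lower bounds concern the algorithm of [3], not streaming algorithms in general. Their constants are very large, so they do not contradict its experiments. For $\alpha=n^\delta$ with $0<\delta<1/2$, we prove a polynomial lower bound for the *best* choice of covers but leave its exact exponent open.

## 2 NOTATIONS

The input $G$ is a bipartite graph with $n$ vertices and $m\ge1$ edges. For a vertex set $X$, the graph $G\setminus X$ is induced by the vertices outside $X$. We identify an edge set with the spanning subgraph that it forms. A *cover* is a vertex cover.

We write $\mu(F)$ for the size of a maximum matching of $F$. By Kőnig's theorem, a minimum cover consists of exactly one end of each edge of any maximum matching. A matching is *induced* if its vertices span no other edge.

The *Kőnig cover* is obtained from a maximum matching by marking every vertex reachable by an alternating path from an unmatched left vertex. It consists of the marked right vertices and the unmarked left vertices. Induction along alternating paths shows that each of its right vertices belongs to every minimum cover.

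## 3 ALGORITHM

We recall the algorithm of [3]. Let $\alpha\ge1$, and assume that $s=\alpha n$ is an integer. Start with $S_0=C_0=\emptyset$. Round $i$ has three steps:

1. Let $E_i$ be the edge set of $G\setminus C_{i-1}$.
2. Form $S_i$ by adding a uniformly random set of $\min\{s,|E_i|\}$ edges of $E_i$ to $S_{i-1}$.
3. Choose a minimum cover $C_i$ of $S_i$.

A *rule* specifies the choice in step 3. It may depend on $G$ and on the past. The *Kőnig rule* always chooses the Kőnig cover.

Let $\rho$ be the first round with $\mu(S_\rho)\ge(1-\varepsilon)\mu(G)$. Our two costs are $\rho$ and $|S_\rho|$.

The *rate* of round $i$ is $q_i=\min\{1,s/|E_i|\}$, with $q_i=1$ if $E_i$ is empty. We write $p=q_1$. Given the past, any $k$ fixed edges of $E_i$ satisfy

$$\Pr[\text{none is sampled}]\le e^{-q_ik},\qquad \Pr[\text{all are sampled}]\le q_i^k. \tag{1}$$

## 4 ANALYSIS

In this section we prove the upper bounds, which hold for every rule. The main point is that the sets $E_i$ overlap little, so few of them can be large. We begin with an adaptive version of the union bound in [3, Lemma 4.2].

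**Lemma 4.1.** *With probability at least $1-(2/e)^n$, every round $i$ satisfies*

$$\sum_{j<i}q_j|E_j\cap E_i|\le n. \tag{2}$$

*Proof.* Fix a vertex set $X$, and let $F$ be the edge set of $G\setminus X$. By (1), the sequence

$$\mathbf 1[S_i\cap F=\emptyset]\cdot\exp\Big(\sum_{j\le i}q_j|E_j\cap F|\Big)$$

is a nonnegative supermartingale starting at 1. The probability that it ever exceeds $e^n$ is therefore at most $e^{-n}$. Take a union bound over the $2^n$ choices of $X$. For $X=C_{i-1}$ we have $F=E_i$ and $S_{i-1}\cap F=\emptyset$, which gives (2). ∎

**Lemma 4.2.** *Suppose (2) holds in every round. Then $|E_i|\le m/\alpha$ for $i\ge2$. Moreover, for each $t\ge s$, at most $10m/t$ rounds have $|E_i|\ge t$.*

*Proof.* If $q_1=1$, all later sets $E_i$ are empty. Otherwise $q_1=s/m$, and the term $j=1$ of (2) gives the first claim.

Let $I$ be the set of rounds with $t\le|E_i|<2t$. Their rates exceed $s/(2t)$, so each $i\in I$ satisfies

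$$\sum_{j\in I,\ j<i}|E_j\cap E_i|\le 2t/\alpha\le2|E_i|.$$

Let $x_e$ count the rounds $i\in I$ with $e\in E_i$. Summing over $I$ gives $\sum_e\binom{x_e}2\le2\sum_ex_e$, that is, $\sum_ex_e^2\le5\sum_ex_e$. By Cauchy–Schwarz, $\sum_ex_e\le5m$, so $|I|\le5m/t$. Now add the bounds for $t,2t,4t,\dots$ ∎

The next lemma is the progress argument of [3], taken in expectation.

**Lemma 4.3.** $\mathbb E\big[\sum_{i\le\rho}q_i\big]\le1/\varepsilon$.

*Proof.* Fix a maximum matching $M$ of $G$. The event $i\le\rho$ is determined before round $i$ and implies $|C_{i-1}|<(1-\varepsilon)|M|$. On this event, $E_i$ contains more than $\varepsilon|M|$ edges of $M$. Each is new and is sampled with probability $q_i$. At most $|M|$ edges of $M$ are ever sampled, so $\varepsilon|M|\cdot\mathbb E[\sum_{i\le\rho}q_i]\le|M|$. ∎

**Theorem 4.4.** *For every $\alpha\ge1$, $\varepsilon\in(0,1)$, bipartite graph and rule,*

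$$\mathbb E[\rho]=O(1/\varepsilon+Q),\qquad \mathbb E|S_\rho|=O\big(\min\{n^2,\alpha n(1+Q)\}\big).$$

*In particular, $\alpha=\lceil\sqrt{n/\varepsilon}\rceil$ gives $O(1/\varepsilon)$ rounds and $O(n^{1.5}/\sqrt\varepsilon)$ stored edges in expectation.*

*Proof.* Both costs are at most $m\le n^2$, so failure of (2) contributes $O(1)$ to each expectation. Suppose (2) holds, and put $\sigma=\sum_{i\le\rho}q_i$. For any $t\ge s$, Lemma 4.2 gives

$$\rho\le1+\max\Big\{1,\frac m{\alpha s}\Big\}\sigma,\qquad \rho\le\frac{10m}t+\frac ts\sigma,\qquad |S_\rho|\le s+\frac m\alpha\sigma.$$

Take $t=\max\{s,n\sqrt{s\varepsilon}\}$ and apply Lemma 4.3. The first two inequalities give the bound on $\mathbb E[\rho]$.

If $Q=n/(\alpha^2\varepsilon)$, the third inequality gives the storage bound. If $Q\ge1/\varepsilon$, that bound follows from $|S_\rho|\le s\rho$. In the remaining case $Q=\sqrt{n/(\alpha\varepsilon)}<1/\varepsilon$. Then $\varepsilon<\alpha/n$ and $\alpha nQ>n^2$, so the bound is trivial. ∎

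The last choice of $\alpha$ balances the first sample against the later ones, as in Clarkson's linear programming algorithm [5].

## 5 HARD INSTANCES

Throughout this section $n$ is large and, unless stated otherwise,

$$c^{-1}\ln n\le\alpha\le cn,\qquad 1/n\le\varepsilon\le c. \tag{3}$$

The absolute constant $c>0$ is chosen after all other constants.

Our instances have three parts. *Guards* force prescribed edges into the sample during the first few rounds. *Ladders* contain the edges that the algorithm needs and leave few of them uncovered at a time. A *decoy* uncovers many other edges in each round, which keeps the rate low.

### 5.1 Guards

We first show that the sample can be initialized with any constant number of induced matchings, whatever the rule.

**Lemma 5.1.** *For every constant $J\ge1$ there is a constant $\beta>0$ such that the following holds when $c$ is small enough. Let $G_0$ be a bipartite graph with at most $\beta n$ vertices, and let $H$ be a union of $J$ induced matchings of $G_0$.*

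*Then $G_0$ is an induced subgraph of an $n$-vertex bipartite graph $G$ with $\Omega(n^2)$ edges, in which a vertex set $\Gamma$ disjoint from $G_0$ covers all other edges. With probability $1-o(1)$ over $S_1$, every rule satisfies:*

1. *The edges of $G_0$ in $S_{J+1}$ are exactly those in $H$ or $S_1$.*
2. *For $i\ge J+1$, the minimum covers of $S_i$ are exactly the unions of $\Gamma$ with a minimum cover of $S_i\cap G_0$. Also, $\mu(G)-\mu(S_i)=\mu(G_0)-\mu(S_i\cap G_0)$.*

*Proof.* **Construction.** Put $n_0=\lfloor\beta n\rfloor$. A *guard* for a set $X$ of vertices on one side is built as follows.

- Add $n_0$ *sentinels* on that side. Together with $X$ they form the *base*, of size $x=|X|+n_0$.
- Add $4x$ *guard vertices* on the other side, each adjacent to the whole base.
- Join each guard vertex to its own new *partner* by an edge called its *fuse*.

For a general set $X$, we build a guard for each side and treat the two as one guard.

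Write $H=M_1\cup\dots\cup M_J$. For $j=J,J-1,\dots,1$, first add a guard $D_j$ for the set

$$\big(V(G_0)\setminus V(M_j)\big)\ \cup\ \{\text{partners in }D^*_l:\ l\ge j+2\}.$$

Then, if $j\ge2$, add a guard $D_j^*$ for the guard vertices of $D_j$.

This uses $O_J(n_0)$ vertices, which is at most $n$ for small $\beta$. Pad with isolated vertices. Since $4n_0^2\le m\le n^2$, we have $p=\Theta(\alpha/n)$. By (3), we may assume $p\le1/100$ and $pn_0\ge4\ln n$.

**The first sample.** Call a guard vertex *intact* if its fuse is not in $S_1$. With probability $1-o(1)$, every guard has two properties:

- (G1) Every guard vertex has an $S_1$-edge to one of that guard's sentinels.
- (G2) Every nonempty subset $Z$ of the base has $S_1$-edges to more than $|Z|$ intact vertices of that guard.

By (1), property (G1) fails with probability at most $ne^{-pn_0}$.

For (G2), consider a one-sided guard. The probability that at least $x$ of its fuses are sampled is at most $2^{4x}p^x=o(1)$. Condition on the set of all sampled fuses, and suppose this event does not occur. There are at most $n\le s/2$ fuses, so the other edges are sampled uniformly at rate at least $p/2$.

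If a set $Z$ of size $z$ violates (G2), then some $z$ guard vertices include all its intact sampled neighbors. At least $2x$ other intact vertices have no sampled edge to $Z$. The probability of a violation is thus at most $\sum_{z\ge1}n^{2z}e^{-pn_0z}=o(1)$.

**The next $J$ rounds.** At time $j\in\{1,\dots,J+1\}$, call the guards $D_l$ with $l<j$ and $D_l^*$ with $l\le j$ *spent*. Call $D_j$ and the guards $D_l^*$ with $l>j$ *armed*. Indices for which no guard exists are ignored.

Let $\Gamma_j$ be the union of the guard vertices of the spent guards and the bases of the armed guards. These sets are pairwise disjoint. For $j\le J$, the edges of $G\setminus\Gamma_j$ are $M_j$, the fuses of $D_j$, and the fuses of $D^*_{j+1}$. They form a matching, which we call $P_j$.

We prove by induction that $S_j=S_1\cup P_1\cup\dots\cup P_{j-1}$. Assume this for $j$. Then $S_j$ contains all fuses of spent guards, and contains a fuse of an armed guard only if $S_1$ does.

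Let $I$ be the set of isolated vertices of $S_j\setminus\Gamma_j$. It includes the sentinels and partners of spent guards, and the intact vertices of armed guards. We claim that every nonempty $Z\subseteq\Gamma_j$ has more than $|Z|$ sampled neighbors in $I$. Within an armed base, this is (G2). Within a spent guard, $Z$ has $|Z|$ partners and, by (G1), a sentinel. Different guards supply disjoint sets of neighbors, so the claim follows.

Now apply the usual crown exchange [4]. Suppose a cover $C$ of $S_j$ has $Z=\Gamma_j\setminus C\ne\emptyset$. Then $C$ contains all sampled neighbors of $Z$, and $(C\cup Z)\setminus I$ is a smaller cover. Hence the minimum covers of $S_j$ are the unions of $\Gamma_j$ with minimum covers of $S_j\setminus\Gamma_j$.

For $j\le J$, this gives $E_{j+1}=P_j\setminus S_j$. That set has at most $n\le s$ edges, so all of it is sampled. This completes the induction and proves part 1.

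At time $J+1$ every guard is spent. Put $\Gamma=\Gamma_{J+1}$. Then $G\setminus\Gamma$ consists of $G_0$ and isolated vertices, and the same exchange applies to every later sample. The fuses match $\Gamma$ outside $G_0$, so $\mu(G)=|\Gamma|+\mu(G_0)$, and likewise for $S_i$. This proves part 2. ∎

We call $G_0$ the *core* and the edges of $H$ *preloaded*. All our cores use one absolute constant $J$, fixed in Section 5.4. *Stage $i$* means round $J+1+i$. Put $N=\lfloor\beta n/40\rfloor$, and fix a constant $K$ such that

$$s\le K\alpha N,\qquad p\le K\alpha/N.$$

### 5.2 Ladders

Put $h=\lceil\varepsilon n\rceil$ and $k=\lfloor N/h\rfloor=\Theta(1/\varepsilon)$. A *ladder* has left vertices $\ell_1,\dots,\ell_k$ and right vertices $r_1,\dots,r_k$. Its edges are the *rungs* $\ell_jr_j$ and the preloaded edges $\ell_{j+1}r_j$ and $\ell_{j+2}r_j$, wherever these indices exist. This is a bounded-degree version of the semi-complete gadget of [7].

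Each of our cores has $h$ ladders as components. They delay the algorithm for as long as the rate stays low.

**Lemma 5.2.** *Let $T\bar q\le k/100$. Suppose that, with probability $1-o(1)$, each of stages $1,\dots,T$ has rate at most $\bar q$. Then $\rho>J+1+T$ with probability at least $0.9$.*

*Proof.* Assume the conclusions of Lemma 5.1. If rung $j$ of a ladder is unsampled, then $\{r_1,\dots,r_{j-1},\ell_{j+1},\dots,\ell_k\}$ covers its sample. That sample therefore has matching number $k-1$, and each minimum cover takes exactly one end of every edge $\ell_{i+1}r_i$.

If such a cover omits $r_i$, it contains $\ell_{i+1}$ and $\ell_{i+2}$, and so it omits $r_{i+1}$. Continuing, it contains all of $\ell_{i+1},\dots,\ell_k$. Thus each ladder has at most one uncovered rung in any stage.

Count the rungs sampled in round 1 and in those of the first $T$ stages whose rate is at most $\bar q$. The expected count is at most $phk+T\bar qh\le hk/50$. By Markov's inequality, with probability at least $0.96-o(1)$, fewer than $hk/2$ rungs are sampled by the end of stage $T$.

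More than $h/2$ ladders then lack a rung. By Lemma 5.1, the sample's matching number falls short of $\mu(G)$ by more than $h/2\ge\varepsilon\mu(G)$. ∎

### 5.3 Hubs

Every cover of a complete bipartite graph contains a whole side. We need a bounded-degree graph whose minimum covers behave in the same way, so that it can be preloaded.

For every $b$ and every degree $\Delta\ge3$, there is a $\Delta$-regular bipartite multigraph with $b$ vertices per side whose nontrivial eigenvalues have absolute value at most $2\sqrt{\Delta-1}$ [10]. By Tanner's bound [11], a set $X$ on either side has at least $|X|/(4/\Delta+|X|/b)$ neighbors. Take $\Delta=1000$ and merge parallel edges. In the resulting graph $B_b$, every such $X$ has at least $\min\{5|X|,0.9b\}$ neighbors. See [6] for background on these graphs.

**Definition 5.3 (Hub).** Let $1\le\gamma\le b/2$. A *hub* has three copies of each vertex of $B_b$, and a fourth copy of $2\gamma$ of the right vertices. Copies are adjacent when their originals are. On each side, the first copies form one *group* of $b$ vertices and the second copies form another. The remaining vertices are *interior*.

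**Lemma 5.4.** *Suppose a graph contains a hub whose interior vertices have no further edges. Then every minimum cover contains a whole side of the hub.*

*Proof.* Let $X$ be the set of vertices on one side that a minimum cover omits, and suppose $X\ne\emptyset$. Let $\bar X$ be the set of their originals, and let $\nu$ be the number of neighbors of $\bar X$ in $B_b$.

The cover contains the third copy of each of these $\nu$ neighbors. Adding $X$ and removing the interior of the opposite side gives another cover. Hence $\nu\le|X|\le4|\bar X|$. The expansion of $B_b$ now forces $\nu\ge0.9b$, and so $|\bar X|>0.2b$.

If both sides had omitted vertices, these two bounds would give an edge between them, a contradiction. ∎

### 5.4 The decoy

The decoy has integer parameters $T$ and $a$. Put

$$b=\lfloor N/T\rfloor,\qquad \gamma=\lfloor b/(300T)\rfloor,\qquad d=\lceil a/\alpha\rceil.$$

In this subsection we assume

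$$\alpha\le a\le b,\qquad \gamma\ge2\log_2n,\qquad pbd\le\gamma/6. \tag{4}$$

The *pool* is a matching of $N$ pairs $w'w$, with $w'$ on the left and $w$ on the right. To *attach* a set $A$ of $b$ left vertices to the pool, join each $w$ to $a$ vertices of $A$, proceeding cyclically through $A$. Each vertex of $A$ receives at most $2aN/b$ such edges.

A *clock* consists of the following units:

- $Y_1$, made of two groups of $b$ left vertices;
- hubs $Y_2,\dots,Y_{T+1}$ and $U_1,\dots,U_T$;
- $Z_1,\dots,Z_T$, each a group of $b$ right vertices.

For each $i\le T$ it has three *links*. A link joins a left group of its tail to a right group of its head, and different links use different groups.

| Link | Tail | Head | Edges |
|---|---|---|---|
| tick $i$ | $Y_i$ | $Y_{i+1}$ | a $d$-regular bipartite graph |
| gate $i$ | $Y_i$ | $U_i$ | a matching of size $5\gamma$ |
| drain $i$ | $U_i$ | $Z_i$ | a $d$-regular bipartite graph |

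The remaining left group $A_i$ of $U_i$ is attached to the pool.

The *single decoy* is the pool with one clock. The *double decoy* also has a mirror image of the clock, with left and right exchanged. Its groups $A_i'$ are attached to the vertices $w'$ of the same pool. For the single decoy we put $A_i'=\emptyset$.

The purpose of a clock is to uncover $A_i$ in stage $i$ and in no other stage. With two clocks, either choice of an endpoint in a pool pair leaves about $a$ edges uncovered.

The hubs, gates and pool matching are preloaded. Each clock has at most $17bT\le17N$ vertices, so the decoy and ladders together have at most $38N\le\beta n$.

To apply Lemma 5.1, note that every preloaded edge lies within one of four vertex sets:

- the ladders, the pool and the odd-indexed $Y_i$;
- the even-indexed $Y_i$;
- the hubs $U_i$;
- the endpoints of the gates.

Each set induces a graph whose degree is bounded by an absolute constant. Greedy coloring splits the edges of such a graph into $O(1)$ induced matchings. This fixes $J$.

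Call a sample *ready for stage $i$* if it contains the preloaded edges and satisfies:

- (R1) Every tick and drain of index less than $i$ contains a sampled matching of size at least $b/20$.
- (R2) Every tick and drain of index $i$ has at most $\gamma$ sampled edges.
- (R3) At most $\gamma$ pool pairs have sampled edges to both $A_i$ and $A_i'$.

Let $F_i$ be the part of the sample induced by the pool, $A_i$ and $A_i'$. We next show that readiness leaves the rule no useful choice.

**Lemma 5.5.** *If the sample is ready for stage $i\le T$, then $\mu(F_i)\le N+\gamma$. Every minimum cover $C$ of the decoy's sample has the following properties:*

1. *It covers all decoy edges except possibly the ticks and drains of index $i$ and the edges attaching $A_i,A_i'$ to the pool.*
2. *It contains at most $\gamma$ vertices of each of those ticks and drains.*
3. *Its restriction to $F_i$ is a minimum cover of $F_i$. Replacing this restriction by another minimum cover of $F_i$ again gives a minimum cover.*

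*Proof.* To cover $F_i$, take every pool vertex with a sampled edge to $A_i\cup A_i'$, and one end of each remaining pair. By (R3), this uses at most $N+\gamma$ vertices.

A *state* selects one side of every hub. A hub is *on* if its larger side is selected, and *off* otherwise. We regard $Y_1$ as always on and each $Z_j$ as always off. A link is *live* if its tail is on and its head is off. The selected sides cover all hub edges and all links that are not live.

Deleting the selected sides from the sample leaves vertex-disjoint pieces. These are the sampled parts of the live links, and a piece $F$ induced by the pool and the attached groups of the hubs that are on. Define the *cost* of the state as

$$2\gamma\cdot\#\{\text{hubs that are on}\}+\sum_{\text{live links }L}\mu(\text{sample of }L)+\big(\mu(F)-N\big).$$

All terms are nonnegative. Up to an additive term independent of the state, this is the size of the smallest cover containing the selected sides. By Lemma 5.4, the minimum covers are exactly those formed from a state of minimum cost and a minimum cover of each piece.

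Consider the state in which precisely the hubs $Y_2,\dots,Y_i,U_i$ are on in each clock. Its live links are the gates of index less than $i$, tick $i$ and drain $i$. Its cost is at most

$$2\big(2\gamma i+5\gamma(i-1)+2\gamma\big)+\gamma\le14\gamma T<b/20.$$

We show that every state of minimum cost equals this one.

First, by (R1), no tick or drain of index less than $i$ can be live. Hence $Y_2,\dots,Y_i$ are on and $U_1,\dots,U_{i-1}$ are off.

Second, suppose that some hub of index greater than $i$ is on. Turn off all such hubs in its clock. This saves at least $2\gamma$ and does not increase $\mu(F)$. Only tick $i$ can become live, at a cost of at most $\gamma$. The total cost falls, so all these hubs must be off.

Third, suppose that $U_i$ is off in some clock. Turning it on saves $5\gamma$ on gate $i$. It adds $2\gamma$ for the hub, at most $\gamma$ for drain $i$, and at most $\gamma$ for the pool, since $F\subseteq F_i$. Again the cost falls, so $U_i$ must be on.

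The state of minimum cost is therefore unique, and it has $F=F_i$. The three properties follow from the description of its pieces and (R2). ∎

It remains to show that each stage makes the sample ready for the next.

**Lemma 5.6.** *Assume (4) and one of the following:*

- *the core uses the double decoy, $Na^2p^2\le\gamma/6$, and the rule is arbitrary;*
- *the core uses the single decoy, $pa\le1/16$, and the rule is Kőnig's.*

*Then, with probability $1-o(1)$, at least $aN/2$ edges are uncovered in each of stages $1,\dots,T$.*

*Proof.* We first bound three events concerning $S_1$, using (1).

- A given tick or drain has at least $\gamma$ sampled edges with probability at most $(epbd/\gamma)^\gamma\le n^{-2}$.
- In the double decoy, at least $\gamma$ pairs have sampled edges to both $A_i$ and $A_i'$ with probability at most $\binom N\gamma(a^2p^2)^\gamma\le n^{-2}$.
- If $pa\le1/16$, at least $N/2$ pool vertices have sampled edges to $A_i$ with probability at most $2^N(pa)^{N/2}\le2^{-N}$.

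By a union bound, we may assume that none of the relevant events occurs and that the conclusions of Lemma 5.1 hold.

We prove by induction that, at the start of stage $i$, the sample is ready, and the ticks, drains and attachments of index at least $i$ contain only samples from $S_1$. This holds for $i=1$.

Suppose it holds for $i$. By Lemma 5.5, no tick, drain or attachment of larger index is sampled in stage $i$. Including the ladders, at most $N+4bd+2aN\le7aN$ edges are uncovered. Since $n\ge40N$, the rate $q$ satisfies $q=1$ or $qd\ge5$.

Consider a tick or drain of index $i$. If its sample has matching number less than $b/20$ after the stage, then some set of fewer than $b/20$ of its vertices covers that sample. There are at most $4^b$ such sets. Each misses at least $(b-\gamma-b/20)d\ge0.9bd$ uncovered edges of the link.

Sampling none of those edges is impossible if $q=1$, and otherwise has probability at most $e^{-4.5b}$. Thus (R1) fails for this link with probability at most $2^{-b}\le n^{-2}$. A union bound over the at most $4T$ links completes the induction.

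We now count uncovered edges in stage $i$. In the double decoy, the cover has at most $N+\gamma$ vertices in $F_i$, including at least one from every pool pair. It therefore contains both ends of at most $\gamma$ pairs, and at most $\gamma$ vertices of $A_i\cup A_i'$. The number of uncovered attachment edges is at least

$$a(N-\gamma)-\gamma\cdot2aN/b\ge aN/2.$$

In the single decoy, $\mu(F_i)=N$, so the cover contains no vertex of $A_i$. One minimum cover of $F_i$ takes $w$ when it has a sampled edge to $A_i$, and takes $w'$ otherwise. By part 3 of Lemma 5.5 and part 2 of Lemma 5.1, it extends to a minimum cover of the whole sample.

The Kőnig cover consequently omits every $w$ with no sampled edge to $A_i$. There are at least $N/2$ such vertices, each with $a$ uncovered edges. ∎

### 5.5 The lower bounds

We now choose $T$ and $a$.

**Theorem 5.7.** *There is an absolute constant $c>0$ such that, for large $n$ and all $\alpha,\varepsilon$ satisfying (3), each statement below holds on some $n$-vertex bipartite graph.*

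*(a) For every rule, with probability at least $0.9$,*

$$\rho=\Omega\Big(\frac1\varepsilon+\min\Big\{\frac1\alpha\sqrt{\frac n\varepsilon},\sqrt{\frac n{\ln n}}\Big\}\Big).$$

*(b) For the Kőnig rule, with probability at least $0.9$,*

$$\rho=\Omega\Big(\frac1\varepsilon+\min\Big\{Q,\sqrt{\frac n{\ln n}}\Big\}\Big).$$

*(c) For some rule, with probability at least $0.9$,*

$$\rho=\Omega(1/\varepsilon+Q)\quad\text{and}\quad |S_\rho|=\Omega\big(\min\{n^2,\alpha n(1+Q)\}\big)=\Omega(n^{1.5}/\sqrt\varepsilon).$$

*Proof.* A core consisting only of ladders gives $\rho=\Omega(1/\varepsilon)$ for every rule. This is Lemma 5.2 with $\bar q=1$ and $T=\lfloor k/100\rfloor$.

Fix a sufficiently small constant $c_1$, and then a much smaller constant $c_2$.

**Parts (a) and (b).** Let $B$ be the minimum appearing in the statement, and put $T=\lfloor c_2B\rfloor$. If $T<1/\varepsilon$, the ladders suffice. Otherwise use the double decoy for (a) and the single decoy for (b). Put $a=\lfloor a^*\rfloor$, where

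$$a^*=\frac{c_1N}{\alpha T}\ \text{ in (a)},\qquad a^*=\frac{c_1N}{\max\{\alpha,T\}}\ \text{ in (b)}.$$

In (a) we have $\alpha^2T^2\le c_2n/\varepsilon$. In (b), both $\alpha^2T$ and $\alpha T^2$ are at most $c_2n/\varepsilon$. In either case,

$$\frac{T\alpha}{a^*}=O\Big(\frac{c_2}{c_1\varepsilon}\Big). \tag{5}$$

Since $T\ge1/\varepsilon$, this gives $a\ge a^*/2\ge\alpha$. Since $T\le c_2\sqrt{n/\ln n}$, we have $\gamma\ge N/(1200T^2)\ge2\log_2n$. Furthermore, $a\le c_1N/T\le b$ and

$$pbd\le2Ka/T\le2Kc_1N/T^2\le\gamma/6.$$

Thus (4) holds. In (a) we also have $Na^2p^2\le K^2c_1^2N/T^2\le\gamma/6$. In (b) we have $pa\le Kc_1\le1/16$.

By Lemma 5.6, with probability $1-o(1)$ the first $T$ stages have rate at most $\bar q=2K\alpha/a$. By (5), $T\bar q\le k/100$, so Lemma 5.2 gives $\rho>J+1+T$ with probability at least $0.9$. Each of these stages stores at least $\min\{s,aN/2\}=\Omega(s)$ edges, so in this case we also have

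$$|S_\rho|=\Omega(\alpha n(1+B)). \tag{6}$$

**Part (c).** Here the rule itself does the work of the clock. Put

$$T=\lfloor c_2(1/\varepsilon+Q)\rfloor,\qquad b=\lfloor N/T\rfloor,\qquad a=\lfloor c_1N/\max\{\alpha,T\}\rfloor.$$

By (3), we have $1\le T\le2c_2n$, $1\le a\le b$ and $pa\le1/16$.

The core consists of the ladders, the pool, and sets $A_1,\dots,A_T$ of $b$ left vertices attached to the pool. Give each vertex of each $A_i$ a private pendant neighbor. Preload the pendant edges and the pool matching. These are two induced matchings, and together they match the whole core outside the ladders.

For stage $i$, the rule takes $\Gamma$, minimum covers of the ladders, and the following vertices:

- all of $A_j$ for $j\ne i$;
- the pendant neighbors of $A_i$;
- from each pool pair, $w$ if it has a sampled edge to $A_i$, and $w'$ otherwise.

These vertices cover the sample. They use one end of each pendant edge and each pool pair, so the cover is minimum.

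Before stage $i$, the sampled edges between $A_i$ and the pool all come from $S_1$. The third estimate in the proof of Lemma 5.6 uses only $pa\le1/16$. It shows that, with probability $1-o(1)$, each of the $T$ stages has at least $aN/2$ uncovered edges.

Put $\bar q=\min\{1,2K\alpha/a\}$. If $Q\le1/\varepsilon$, then $T\bar q\le2c_2/\varepsilon$. Otherwise $T\le2c_2Q$, and the calculation in (5) applies. In both cases $T\bar q\le k/100$, so Lemma 5.2 gives the round bound.

The number of stored edges is then at least

$$s+T\min\{s,aN/2\}=\Omega\big(s+\min\{Ts,\ n^2,\ Tn^2/\alpha\}\big).$$

Both $Ts$ and $Tn^2/\alpha$ are $\Omega(\alpha nQ)$, the latter because $T=\Omega(1/\varepsilon)$. Finally, $n^2\ge n^{1.5}/\sqrt\varepsilon$ and

$$\alpha n(1+Q)\ge\min\Big\{\alpha n+\frac{n^2}{\alpha\varepsilon},\ n^{1.5}\sqrt{\frac\alpha\varepsilon}\Big\}\ge\frac{n^{1.5}}{\sqrt\varepsilon}.\qquad∎$$

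We finish with fixed accuracy, including the constant values of $\alpha$ used in the experiments of [3].

**Corollary 5.8.** *Fix $\varepsilon\in(0,c]$. The bounds in Table 1 hold. For every $\alpha\ge1$ and large $n$, there is also a bipartite graph on which every rule satisfies the following with probability at least $0.9$:*

- *If $\alpha\ge c^{-1}\ln n$, then $\rho=\Omega(1+\sqrt n/\alpha)$ and $|S_\rho|=\Omega(n^{1.5})$.*
- *If $\alpha<c^{-1}\ln n$, then $\rho=\Omega(\sqrt n/\ln^{1.5}n)$ and $|S_\rho|=\Omega(n^{1.5}/\ln^{1.5}n)$.*

*Proof.* First assume (3). For fixed $\varepsilon$, the bound (6) also holds when only ladders are used, because then $B=O(1)$ and $|S_1|=\alpha n$.

In Theorem 5.7(b) we have $B\ge\min\{n/\alpha^2,\sqrt{n/\alpha}\}$. Together with (6) and Theorem 4.4, this gives Table 1.

In Theorem 5.7(a) we have $B\ge\sqrt n/\alpha$. Together with (6), this gives the first item for $\alpha\le cn$. For $\alpha>cn$, the first round already stores $\Omega(n^2)$ edges of a balanced complete bipartite graph.

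For the second item, put $n'=\lfloor cs/\ln n\rfloor\le n$ and $\alpha'=s/n'$. Then $n'=\Omega(n/\ln n)$ and $c^{-1}\ln n'\le\alpha'=O(\ln n)$. Apply the first item to $n'$ and $\alpha'$, and add $n-n'$ isolated vertices. This changes neither the sample size $s$ nor the minimum covers. ∎
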